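\documentclass{article}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myassump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\ths}{\boldsymbol{\theta}^\star}
\newcommand{\Lphi}{\mathbf{L}_{\bphi}}
\newcommand{\LPsi}{\mathbf{L}_{\bPsi}^t}

\begin{document}

\begin{center}
{\bf\LARGE A short convergence proof for distributed gradient\\[4pt] methods under heavy-tailed communication noise}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
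We consider a network of agents that minimize a sum of smooth, strongly convex local costs over links whose additive noise may have infinite variance. Vukovic, Jakovetic, Bajovic and Kar introduced for this problem a gradient method with a bounded nonlinear consensus term, gradient step size $a/(t+1)$ and consensus step size $b/(t+1)^\delta$. Their main theorem bounds the mean squared error (MSE) by an explicit constant plus a polynomially decaying term. We give a short, self-contained proof of that theorem, based on one deterministic inequality and one scalar recursion. The proof needs no a priori estimate of the iterates and no separate analysis of consensus. It also gives more: the MSE tends to zero, as $O(t^{-\rho})$ for every $\rho\le\min(1-\delta,2\delta-1)$ with $0<\rho<2a\mu$, where $\mu$ is the strong convexity constant.
\end{abstract}

\section{Introduction}
We consider distributed minimization of a sum of local costs, each known to one agent of a network, when the messages between neighbors carry \emph{heavy-tailed} additive noise. A linear consensus update passes such noise directly into the iterates. Vukovic, Jakovetic, Bajovic and Kar~\cite{VJBK} therefore apply a bounded nonlinearity to each noisy difference of estimates, and let the consensus step size $\beta_t$ decay more slowly than the gradient step size $\alpha_t$. Their main result~\cite[Theorem~1]{VJBK} states that the mean squared error (MSE) is at most $B+O(t^{-\gamma})$, with explicit $B$ and $\gamma$ recalled in~\eqref{eq:B} below.

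The difficulty is heterogeneity. The local gradients do not vanish at the global minimizer, so they pull the agents apart, while the consensus term that holds the agents together saturates. The proof in~\cite{VJBK}, which is the only one we know of, rests on seven lemmas. It bounds the growth of the iterates pathwise, linearizes the consensus term into a state-dependent Laplacian, and bounds the weights of that Laplacian from below over the whole region the iterates can reach. It then solves three recursions in turn, for the total error, the disagreement and the network average.

In this paper we replace these steps with one observation. Let $D$ be the largest discrepancy across a link, and let $\varphi$ be the nonlinearity averaged over the noise. To first order, the consensus term lowers the squared distance to the solution by at least $2\beta_tD\varphi(D)$ on average. Heterogeneity raises it by at most $2\alpha_tHD$, for a constant $H$. Both expressions contain the factor $D$, so saturation is harmless: at late times consensus dominates unless $D=O(\alpha_t/\beta_t)$, and in that case the loss is only $O(\alpha_t^2/\beta_t)$. The usual one-step estimate for stochastic gradient descent then shows that the MSE tends to zero at a polynomial rate. This yields the theorem of~\cite{VJBK}, with its constants and under its assumptions, and shows that the limiting error is in fact zero.

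We now place the argument among earlier works. For noise with finite variance, linear methods with two time scales are analyzed in~\cite{SN,RTM}. Nonlinear consensus under heavy-tailed noise was developed for distributed estimation, where the agents share a minimizer, in~\cite{JVBSK,VJBK2}; see also~\cite{BJKV}. Reference~\cite{ZL} treats heavy-tailed communication noise with a different, federated algorithm.

The ideas closest to our proof come from penalty methods. Zhang, You and Ba\c{s}ar~\cite{ZYB} interpret sign-based consensus, with or without Gaussian noise, as a penalty method with a fixed penalty factor. The proof of their Theorem~1 compares the penalty with the local gradients along paths of the graph. For growing penalty factors, Attouch and Czarnecki~\cite[Section~2]{AC} track the distance to the constrained solution and bound the joint effect of the penalty and the gradient at that solution by its worst case over all states. Peypouquet~\cite{P} treats gradient iterations of this kind, and Nedi\'c and Tatarenko~\cite{NT} obtain rates for a randomized penalty method with linear constraints. Lemma~\ref{lem:key} below combines the devices of~\cite{ZYB} and~\cite{AC}, with $\beta_t/\alpha_t$ as the penalty factor. The function $\varphi$ and its basic properties go back to Polyak and Tsypkin~\cite{PT}, and our final induction is a case of Chung's lemma~\cite{Chung}. Our contribution is to show that these elementary tools suffice for the method of~\cite{VJBK}. We prove everything that we use from them.

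\textbf{Paper organization}. Sections~\ref{sec:model} and~\ref{sec:alg} recall the setting and the method of~\cite{VJBK}. Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:example} shows that the exponent $2\delta-1$ cannot be improved, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}. Vectors are written in boldface. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the $\ell_1$ and maximum norms. The vector $\mathbf{1}_N\otimes\mathbf{y}$ consists of $N$ stacked copies of $\mathbf{y}$. The symbol $O(\cdot)$ refers to $t\to\infty$, and its constant may depend on the problem, the algorithm parameters and the initial point.

\section{Problem model and assumptions}\label{sec:model}
The agents are the vertices of an undirected graph $\mathcal{G}=(V,E)$ with $V=\{1,\dots,N\}$. Agent $i$ has neighbor set $\Omega_i$, degree $d_i=|\Omega_i|$ and cost $f_i:\R^M\to\R$. The common goal is to solve
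\begin{equation}\label{eq:problem}
\min_{\mathbf{y}\in\R^M}\ \sum_{i=1}^N f_i(\mathbf{y}).
\end{equation}
The message that agent $i$ receives from $j\in\Omega_i$ at time $t$ is perturbed by a random vector $\bxi_{ij}^t\in\R^M$. Assumptions~\ref{as:net}--\ref{as:psi} are those of~\cite{VJBK}.

\begin{myassump}\label{as:net}\textbf{Network model:}
$\mathcal{G}$ is a fixed, simple, connected graph.
\end{myassump}

\begin{myassump}\label{as:cost}\textbf{Solvability:}
There are constants $0<\mu\le L<\infty$ such that every $f_i$ is of class $C^2$ and satisfies $\mu\mathbf{I}\preceq\nabla^2f_i\preceq L\mathbf{I}$ on $\R^M$.
\end{myassump}

\noindent Thus~\eqref{eq:problem} has exactly one solution $\bx^\star$, and $\sum_i\nabla f_i(\bx^\star)=\mathbf{0}$.

\begin{myassump}\label{as:noise}\textbf{Communication noise:}
\begin{enumerate}
\item The vectors $\bxi_{ij}^t$ are independent over times $t$ and arcs $(i,j)$, and their laws do not depend on $t$.
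\item All their entries have one common density $p$.
\item The density $p$ is even, and it is positive on $[-c,c]$ for some $c>0$.
\item The first absolute moment of $p$ is finite.
\end{enumerate}
\end{myassump}

\noindent We will not use condition 4, so the results also cover Cauchy noise.

\section{The algorithm}\label{sec:alg}
From arbitrary deterministic points $\bx_i^0\in\R^M$, the method of~\cite{VJBK} computes
\begin{equation}\label{eq:alg}
\bx_i^{t+1}=\bx_i^t-\beta_t\sum_{j\in\Omega_i}\bPsi\big(\bx_i^t-\bx_j^t+\bxi_{ij}^t\big)-\alpha_t\nabla f_i(\bx_i^t),\qquad t=0,1,\dots,
\end{equation}
with step sizes
\begin{equation}\label{eq:steps}
\alpha_t=\frac{a}{t+1},\qquad \beta_t=\frac{b}{(t+1)^\delta},\qquad a,b>0,\quad \tfrac12<\delta<1.
\end{equation}
The map $\bPsi$ applies a scalar function $\Psi$ to each entry of its argument.

\begin{myassump}\label{as:psi}\textbf{Nonlinearity $\Psi$:}
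The function $\Psi:\R\to\R$ is odd, nondecreasing, differentiable, and positive on $(0,\infty)$. Moreover, $|\Psi|\le c_1$ and $|\Psi'|\le c_2$ for some constants $c_1,c_2>0$.
\end{myassump}

\section{Convergence analysis}\label{sec:analysis}
Subsection~\ref{sub:prelim} computes the conditional mean of the consensus term. Subsection~\ref{sub:key} proves the deterministic inequality that controls heterogeneity. Subsection~\ref{sub:main} inserts it into the expansion of the squared error.

\subsection{Preliminaries and Auxiliary Results}\label{sub:prelim}
For $\bx=(\bx_1,\dots,\bx_N)\in\R^{MN}$ let $F(\bx)=\sum_if_i(\bx_i)$, and put $\ths=\mathbf{1}_N\otimes\bx^\star$. By Assumption~\ref{as:cost}, $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. In stacked form,~\eqref{eq:alg} reads
\begin{equation}\label{eq:compact}
\bx^{t+1}=\bx^t-\bs^t,\qquad \bs^t=\beta_t\LPsi+\alpha_t\nabla F(\bx^t),
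\end{equation}
where the $i$-th block of $\LPsi$ is the sum over $\Omega_i$ in~\eqref{eq:alg}. Define
\[
\varphi(v)=\int\Psi(v+w)\,p(w)\,dw,\qquad v\in\R.
\]
Let $\bphi$ apply $\varphi$ entrywise, and let $\Lphi(\bx)\in\R^{MN}$ have $i$-th block $\sum_{j\in\Omega_i}\bphi(\bx_i-\bx_j)$. The noise at time $t$ is independent of $\bx^t$, and $\Psi$ is bounded, so
\begin{equation}\label{eq:mean}
\E[\LPsi\mid\bx^t]=\Lphi(\bx^t),\qquad \|\LPsi\|\le K:=c_1\Big(M\sum_{i=1}^Nd_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}[cf.~\cite{PT}]\label{lem:phi}
Under Assumptions~\ref{as:noise} and~\ref{as:psi}, $\varphi$ is odd and nondecreasing, and $\varphi'(0)$ exists and is positive.
\end{lemma}
\begin{proof}
Monotonicity is inherited from $\Psi$, and the substitution $w\mapsto-w$ shows that $\varphi$ is odd. As $\Psi$ is Lipschitz, dominated convergence gives $\varphi'(0)=\int\Psi'(w)p(w)\,dw$. This is positive because $\Psi'\ge0$, $\int_0^c\Psi'(w)\,dw=\Psi(c)>0$, and $p>0$ on $[0,c]$.
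\end{proof}

\subsection{Consensus versus heterogeneity}\label{sub:key}
We measure the heterogeneity of the costs by
\[
H=(N-1)\sum_{i=1}^N\|\nabla f_i(\bx^\star)\|_1 .
\]
Note that $\|\nabla F(\ths)\|\le H$; for $N=1$ both sides are zero.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold, and let $\alpha,\beta>0$ and $r\ge0$ satisfy $\beta\varphi(r)\ge\alpha H$. Then, for every $\bx\in\R^{MN}$,
\begin{equation}\label{eq:key}
\big\langle\bx-\ths,\ \beta\Lphi(\bx)+\alpha\nabla F(\ths)\big\rangle\ge-\alpha Hr.
\end{equation}
\end{lemma}
\begin{proof}
For $N=1$ both sides vanish. Otherwise let $D=\max_{\{i,j\}\in E}\|\bx_i-\bx_j\|_\infty$. Since $\varphi$ is odd, pairing the two arcs of each link gives
\[
\langle\bx-\ths,\Lphi(\bx)\rangle=\sum_{\{i,j\}\in E}\big\langle\bx_i-\bx_j,\bphi(\bx_i-\bx_j)\big\rangle\ge D\varphi(D).
\]
Indeed, the middle expression is a sum of terms $v\varphi(v)\ge0$, one of which has $|v|=D$. Every agent is joined to agent $1$ by a path of at most $N-1$ links, so $\|\bx_i-\bx_1\|_\infty\le(N-1)D$. Using $\sum_i\nabla f_i(\bx^\star)=\mathbf{0}$, we get
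\[
\langle\bx-\ths,\nabla F(\ths)\rangle=\sum_{i=1}^N\langle\bx_i-\bx_1,\nabla f_i(\bx^\star)\rangle\ge-HD.
\]
Hence the left side of~\eqref{eq:key} is at least $D\,(\beta\varphi(D)-\alpha H)$. If $D\ge r$, this is nonnegative by monotonicity of $\varphi$. If $D<r$, it is at least $-\alpha Hr$.
\end{proof}

\subsection{Main result}\label{sub:main}
Write $\be^t=\bx^t-\mathbf{1}_N\otimes\bx^\star$ and $u_t=\E[\|\be^t\|^2]$.

\begin{theorem}[MSE convergence rate]\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold, and consider algorithm~\eqref{eq:alg} with step sizes~\eqref{eq:steps}.
\begin{enumerate}
\item[(a)] If $0<\rho<2a\mu$ and $\rho\le\min(1-\delta,2\delta-1)$, then $u_t=O(t^{-\rho})$. In particular, $u_t\to0$. For $N=1$ the second condition on $\rho$ is not needed.
\item[(b)] Let $c_1',G>0$ and $\tilde c\ge\sup_tu_t$ be any constants, and set
\begin{equation}\label{eq:B}
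\begin{aligned}
B&=\frac{256a^2{c_1'}^2(MN-1)\big(L\tilde c+\|\nabla F(\ths)\|^2\big)}{\big((1-\delta)\varphi'(0)G\big)^2}\Big(1+4\frac L\mu\Big),\\
\gamma&=\min\Big(\frac{\varphi'(0)G(1-\delta)}{4c_1'},\ a\mu\Big).
\end{aligned}
\end{equation}
Then $\limsup_{t\to\infty}u_t\le B$ and $u_t\le B+O(t^{-\gamma})$.
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{VJBK} is part (b) for a particular choice of constants: $c_1'$ and $G$ are the positive constants of Lemmas~1 and~2 there, and $\tilde c$ is the uniform MSE bound of Lemma~6 there. Part (a) shows in addition that exact convergence holds for every $a>0$, so that no limiting accuracy is lost by taking $a$ large.

\begin{proof}
(a) By~\eqref{eq:compact},~\eqref{eq:mean} and the Lipschitz continuity of $\nabla F$,
\begin{equation}\label{eq:size}
\|\bs^t\|\le K\beta_t+H\alpha_t+L\alpha_t\|\be^t\|.
\end{equation}
In particular, every $u_t$ is finite. Put $r_t=2H\alpha_t/(\varphi'(0)\beta_t)$. Since $r_t\to0$, Lemma~\ref{lem:phi} gives $\beta_t\varphi(r_t)\ge\beta_t\varphi'(0)r_t/2=\alpha_tH$ for all large $t$. For such $t$, strong convexity and Lemma~\ref{lem:key} yield
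\begin{align}
\E[\langle\be^t,\bs^t\rangle\mid\bx^t]
&=\alpha_t\big\langle\be^t,\nabla F(\bx^t)-\nabla F(\ths)\big\rangle+\big\langle\be^t,\beta_t\Lphi(\bx^t)+\alpha_t\nabla F(\ths)\big\rangle\nonumber\\
&\ge\mu\alpha_t\|\be^t\|^2-\alpha_tHr_t.\label{eq:drift}
\end{align}
We take expectations in $\|\be^{t+1}\|^2=\|\be^t\|^2-2\langle\be^t,\bs^t\rangle+\|\bs^t\|^2$ and use~\eqref{eq:size} and~\eqref{eq:drift}:
\begin{equation}\label{eq:rec}
u_{t+1}\le\big(1-2\mu\alpha_t+3L^2\alpha_t^2\big)u_t+\frac{4H^2}{\varphi'(0)}\,\frac{\alpha_t^2}{\beta_t}+3K^2\beta_t^2+3H^2\alpha_t^2 .
\end{equation}
The last three terms are $O(t^{\delta-2})$, $O(t^{-2\delta})$ and $O(t^{-2})$, so they are $O(t^{-1-\rho})$. For $N=1$ they vanish, since $H=K=0$. Fix $q\in(\rho,2a\mu)$. Then there are $C\ge0$ and an integer $t_0\ge q$ such that
\[
u_{t+1}\le\Big(1-\frac q{t+1}\Big)u_t+\frac C{(t+1)^{1+\rho}},\qquad t\ge t_0.
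\]
Choose $A\ge C/(q-\rho)$ so large that $u_t\le A(t+1)^{-\rho}$ at $t=t_0$. If this bound holds at some $t\ge t_0$, then, with $n=t+1$,
\[
u_{t+1}\le An^{-\rho}-(qA-C)\,n^{-1-\rho}\le A\big(n^{-\rho}-\rho\,n^{-1-\rho}\big)\le A(n+1)^{-\rho},
\]
where the last step uses the convexity of $n\mapsto n^{-\rho}$. By induction, the bound holds for all $t\ge t_0$.

(b) By (a), $\limsup_t u_t=0\le B$. For $N=1$, the second claim is (a) with $\rho=\gamma$. For $N\ge2$ it suffices to check that $B>0$, because then $u_t\le B$ for all but finitely many $t$. If $B=0$, then $\tilde c=0$ and $\nabla F(\ths)=\mathbf{0}$. Thus $\bx^0=\bx^1=\ths$ almost surely, and~\eqref{eq:alg} forces $\sum_{j\in\Omega_1}\bPsi(\bxi_{1j}^0)=\mathbf{0}$ almost surely. But this sum of independent centered vectors has mean squared norm $d_1M\int\Psi(w)^2p(w)\,dw>0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:gamma}
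The exponents of the two parts can be compared directly. The constants of~\cite{VJBK} are chosen so that $\varphi'(0)Gv/(2g)\le\varphi(v)\le c_1'$ on an interval $0<v<g$. Letting $v\uparrow g$ gives $\varphi'(0)G\le2c_1'$, and hence $\gamma\le(1-\delta)/2$. Part (a) therefore applies with $\rho=\min(\gamma,2\delta-1)$, and
\[
u_t=O\big(t^{-(2\delta-1)}\big)+O(t^{-\gamma}).
\]
So the term $O(t^{-\gamma})$ of~\cite{VJBK} is kept, and the constant $B$ is replaced by a vanishing term.
\end{remark}

\begin{remark}
Like the theorem of~\cite{VJBK}, our result is asymptotic. Since $\varphi\le c_1$, Lemma~\ref{lem:key} can be applied only once $(t+1)^{1-\delta}\ge aH/(bc_1)$. This happens late when the local minimizers are far apart, so exact convergence is compatible with a long stretch of large errors in simulations.
\end{remark}

\section{Analytical example}\label{sec:example}
The following example is not needed for Theorem~\ref{thm:main}. It shows that the term $t^{-(2\delta-1)}$ in Remark~\ref{rem:gamma} comes from the algorithm and not from our estimates.

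\begin{example}
Take two linked agents, $M=1$, and $f_i(x)=\frac12(x-y_i)^2$ with arbitrary $y_1,y_2\in\R$. Put $z^t=x_1^t-x_2^t$ and $m^t=\frac12(x_1^t+x_2^t)-x^\star$. Then
\[
m^{t+1}=(1-\alpha_t)m^t-\tfrac12\beta_t\zeta^t,\qquad \zeta^t=\Psi(z^t+\xi_{12}^t)+\Psi(-z^t+\xi_{21}^t),
\]
and $\E[\zeta^t\mid\bx^t]=\varphi(z^t)+\varphi(-z^t)=0$. The variable $\zeta^t$ differs from $\Psi(\xi_{12}^t)+\Psi(\xi_{21}^t)$ by at most $2c_2|z^t|$, which tends to zero in mean square by Theorem~\ref{thm:main}. Hence $\E[(\zeta^t)^2]\to2\sigma^2$, where $\sigma^2=\int\Psi(w)^2p(w)\,dw>0$. For all large $t$ we thus have
\[
\E[(m^{t+1})^2]\ge(1-\alpha_t)^2\,\E[(m^t)^2]+\tfrac14\sigma^2\beta_t^2 .
\]
Iterating from $t$ to $2t$ gives, for large $t$,
\[
u_{2t}\ge2\,\E[(m^{2t})^2]\ge\tfrac12\sigma^2\,t\,\beta_{2t}^2\,(1-a/t)^{2t}.
\]
Since $(1-a/t)^{2t}\to e^{-2a}$, we conclude that $\liminf_t t^{2\delta-1}u_{2t}>0$. So no bound $u_t=O(t^{-\rho})$ with $\rho>2\delta-1$ holds here. Theorem~\ref{thm:main}(a), with $\mu=1$, attains $\rho=2\delta-1$ whenever $\delta\le2/3$ and $a>\delta-\frac12$.
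\end{example}

\section{Conclusion}\label{sec:conclusion}
We proved the MSE theorem of~\cite{VJBK} by bounding both the consensus term and the heterogeneity term through the largest discrepancy across a link. The resulting inequality holds at every state, so a single recursion for the MSE suffices. That recursion also shows that the method converges in mean square to the exact minimizer, for all admissible step sizes and with no moment condition on the noise. For instance, $\delta=2/3$ and $a>1/(6\mu)$ give an MSE of order $O(t^{-1/3})$. The restriction $\rho\le2\delta-1$ is necessary in general; we do not claim this for $\rho\le1-\delta$.

\end{document}
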